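# Exact Learning of $\mathcal{EL}$ Terminologies in Optimal Subexponential Time

Claude

*Autonomous unpublished manuscript*

#### Abstract

Konev, Lutz, Ozaki and Wolter proved that $\mathcal{EL}$ TBoxes, even acyclic ones, are not polynomial time learnable from entailment and equivalence queries. For targets of size $N$ their proof gives a lower bound of $2^{\Omega(\sqrt N)}$, whereas trying all TBoxes takes time $N^{O(N)}$. We prove three results about this gap. (1) $\mathcal{EL}$ terminologies, which include all acyclic TBoxes, can be learned in time $N^{O(\sqrt N)}$ times a polynomial in the size of the counterexamples. (2) This is optimal: acyclic TBoxes require queries of total size $N^{\Omega(\sqrt N)}$. (3) General $\mathcal{EL}$ TBoxes require queries of total size $N^{\Omega(N)}$, and $2^{\Omega(N)}$ even if all counterexamples have linear size. The algorithm extends to TBoxes in which every inclusion has a side whose existential restrictions have size at most $k$. The bound then becomes $N^{O(k+\sqrt N)}$, which is optimal for $k\le N^{1-\varepsilon}$.

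---

An ontology is often built in a dialogue between an engineer who knows the logic and an expert who knows the domain. Konev, Lutz, Ozaki and Wolter (2014) modelled this dialogue by exact learning (Angluin 1987). A learner knows the signature $\Sigma$ of a target TBox $\mathcal T$ and must find an equivalent TBox by putting two kinds of questions to an oracle:

- an *entailment query* asks whether $\mathcal T\models C\sqsubseteq D$;
- an *equivalence query* submits a TBox $\mathcal H$. Unless $\mathcal H$ is equivalent to $\mathcal T$, the reply is a *counterexample*, an inclusion entailed by exactly one of the two.

They showed that polynomial time suffices for $\mathcal{EL}$ TBoxes if all left-hand sides, or all right-hand sides, are concept names. Their Theorem 16 shows that it does not suffice in general, and they list algorithms that take more than polynomial time as a direction for research.

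Their hard targets are acyclic TBoxes. These are *terminologies*: every inclusion has a concept name as one of its sides. Axioms of this form are common in practice. In 72% of the 243 OBO Foundry ontologies examined by Funk, Hosemann and Lutz (2026), the subclass and equivalence axioms have a concept name on the left.

We determine the cost of learning terminologies up to a constant factor in the exponent, and show that general TBoxes are much harder. The protocol is that of Theorem 16 of Konev et al.: queries and counterexamples may use arbitrary $\mathcal{EL}$ inclusions over $\Sigma$. Say that a TBox has *width* at most $k$ if each inclusion has a side in which all existential restrictions have size at most $k$. The table gives our bounds for targets of size at most $N$, with $\varepsilon>0$ fixed. It omits a factor polynomial in the size of the counterexamples.

| Targets | Lower bound | Upper bound |
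|---|---|---|
| acyclic TBoxes, terminologies | $N^{\Omega(\sqrt N)}$ | $N^{O(\sqrt N)}$ |
| width at most $k\le N^{1-\varepsilon}$ | $N^{\Omega(k+\sqrt N)}$ | $N^{O(k+\sqrt N)}$ |
| all $\mathcal{EL}$ TBoxes | $2^{\Omega(N)}$ | $N^{O(N)}$ (enumeration) |

If the cost is measured in $N$ alone, the last lower bound improves to $N^{\Omega(N)}$, so enumeration is optimal. All lower bounds are unconditional.

The learner lists all existential restrictions up to some size $b$. A left-hand side of the target contains at most $N/b$ disjoint restrictions that are larger. The learner may never see these, but they can be derived in only $N^{O(N/b)}$ relevant ways. Taking $b\approx\sqrt N$ balances the two costs. The difficulty is that the Horn theory induced on the listed restrictions can still be far too large to learn. We run a Horn learner on it nevertheless. Whenever its hypothesis grows too long, we extract a new restriction to add to the list, and we show that this cannot happen too often.

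The algorithm comes first and the lower bounds second. One proof is placed in the appendix.

**Related Work.** The closest result is the algorithm for $\mathcal{EL}$ terminologies of Duarte, Konev and Ozaki (2018a; 2018b). It takes exponential time, the superpolynomial part depending on the size of the concepts and of the signature. We know of no earlier $2^{o(N)}$ bound, even for acyclic TBoxes. Konev et al. (2018) state their lower bound for the total size of the queries, as we do. Other work changes the examples (Konev, Ozaki and Wolter 2016), weakens the goal to query inseparability (Ozaki, Persia and Mazzullo 2020), or learns concepts under a known TBox (Funk, Jung and Lutz 2021). Ozaki (2020) gives a survey.

We take several tools from Konev et al. (2014): saturating, merging and decomposing right-hand sides; taking products of left-hand sides and pruning them; and hiding a marked path in a full tree. The Horn learner is that of Angluin, Frazier and Pitt (1992) and Frazier and Pitt (1993); see also Arias and Balcázar (2011). A trade-off between short and long terms also underlies subexponential learning of DNF (Bshouty 1996).

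## Preliminaries

An *atom* is a concept name or an existential restriction $\exists r.C$, where $r$ is a role name and $C$, the *filler*, is a concept. A *concept* is a finite conjunction of atoms, and $\top$ is the empty conjunction. We identify a concept with its set of conjuncts. A *concept inclusion* (CI) has the form $C\sqsubseteq D$, and a *TBox* is a finite set of CIs. The semantics is standard, and entailment is decidable in polynomial time (Baader, Brandt and Lutz 2005).

The size $|C|$ is the number of occurrences of concept and role names in $C$. We set $|C\sqsubseteq D|=|C|+|D|+1$, and the size of a TBox is the sum of the sizes of its CIs. Up to a constant factor this is the length as a string. A TBox is *acyclic* if it consists of definitions $A\sqsubseteq C$ and $A\equiv C$, at most one per concept name $A$, and no name depends on itself. Acyclic TBoxes are terminologies, and terminologies have width $0$.

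As usual, a concept $C$ is also viewed as a tree, with one non-root node for each occurrence of an existential restriction. We write $C_u$ for the concept at node $u$. An element satisfies $C$ iff there is a homomorphism from this tree that sends the root to that element.

Throughout, $N=|\mathcal T|\geq 2$, and $m$ is the size of the largest counterexample received so far. A time bound in $N$ and $m$ must hold at every moment of a run. A run succeeds when an equivalence query is answered positively. Every query counts as having size at least one.

We use structural subsumption, as in Baader, Borgwardt and Morawska (2012). For an atom $\alpha$, write $C\vdash\alpha$ if

- $\alpha$ is a concept name and a conjunct of $C$, or
- $\alpha=\exists r.D$ and $C$ has a conjunct $\exists r.E$ with $\mathcal T\models E\sqsubseteq D$.

Write $C\vdash D$ if $C\vdash\alpha$ for all conjuncts $\alpha$ of $D$. This relation is reflexive and transitive, implies $\mathcal T\models C\sqsubseteq D$, and can be decided by entailment queries. Note that $C\vdash\alpha$ is always witnessed by a single conjunct of $C$. The following fact is standard.

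**Lemma 1** *Suppose that $C\vdash L$ implies $C\vdash R$ for all $L\sqsubseteq R\in\mathcal T$. Then $\mathcal T\models C\sqsubseteq D$ implies $C\vdash D$.*

*Proof.* Take the interpretation whose elements are all concepts, where $E$ satisfies $A$ iff $\mathcal T\models E\sqsubseteq A$, and $(E,E')$ is an $r$-edge iff $\mathcal T\models E\sqsubseteq\exists r.E'$. By induction on $D$, the element $E$ satisfies $D$ iff $\mathcal T\models E\sqsubseteq D$. So this is a model of $\mathcal T$.

Add a new element $e$ that satisfies the concept names among the conjuncts of $C$ and has an $r$-edge to $E$ for each conjunct $\exists r.E$ of $C$. Then $e$ satisfies $D$ iff $C\vdash D$. By the assumption we still have a model of $\mathcal T$, and $e$ satisfies $C$. ∎

## Learning $\mathcal{EL}$ Terminologies in Subexponential Time

The algorithm has a parameter $b$. We assume that $1\le b\le N$ and that $\mathcal T$ has width at most $b$. The choice of $b$ is dealt with in Theorem 10.

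Let $P$ be the set of $\Sigma$-atoms of size at most $b$. Counting labelled ordered trees gives $|P|\le(4|\Sigma|)^b$. The *type* of a concept $C$ is
$$\mathsf{tp}(C)=\{p\in P\mid\mathcal T\models C\sqsubseteq p\}.$$
For each CI $\rho=L_\rho\sqsubseteq R_\rho$ in $\mathcal T$, fix a side $Z_\rho\in\{L_\rho,R_\rho\}$ with $Z_\rho\subseteq P$. In a terminology, choose a side that is a concept name. In all cases
$$\mathcal T\models L_\rho\sqsubseteq Z_\rho\qquad\text{and}\qquad\mathcal T\models Z_\rho\sqsubseteq R_\rho .$$

**Lemma 2** *If $\alpha$ is an atom with $\mathcal T\models C\sqsubseteq\alpha$ and $C\not\vdash\alpha$, then there is $\rho\in\mathcal T$ with $Z_\rho\subseteq\mathsf{tp}(C)$ and $R_\rho\vdash\alpha$. In particular, $\mathcal T\models\mathsf{tp}(C)\sqsubseteq\alpha$.*

*Proof.* Apply Lemma 1 to the conjunction of $C$ and all $R_\rho$ with $\mathcal T\models C\sqsubseteq L_\rho$. ∎

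A *$P$-tree* $t$ is a finite tree whose edges are labelled with role names and whose nodes $u$ carry labels $l(u)\subseteq P$. The subtree $t_u$ denotes the conjunction of $l(u)$ and of $\exists r.t_v$ for all $r$-children $v$ of $u$. We use $P$-trees as concepts. Write $t\to t'$ if there is a map from the nodes of $t$ to those of $t'$ that preserves the root and the labelled edges, and sends each node to one whose label includes its own. This implies $t'\vdash t$.

For a concept $C$, let $\langle C\rangle$ be the tree of $C$ with the root labelled by $\{p\in P\mid C\vdash p\}$ and every other node $u$ labelled by $\mathsf{tp}(C_u)$. Here *every* occurrence of an existential restriction in $C$ is a node, also when $C$ is given as a $P$-tree and the occurrence is part of a label. We have $C\vdash\langle C\rangle\vdash C$.

The *product* $C\otimes C'$ is the $P$-tree whose nodes are the pairs of nodes of $\langle C\rangle$ and $\langle C'\rangle$ that are reached from the roots by the same word of role names. Edges are taken componentwise and labels are intersected. Thus
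$$C\vdash C\otimes C',\qquad C'\vdash C\otimes C',\qquad V\to\langle C\rangle\text{ and }V\to\langle C'\rangle\ \text{ imply }\ C\otimes C'\vdash V. \tag{1}$$

The next notion is used only in the analysis. For a concept $L$, define the $P$-tree $\hat L$ recursively. Its root is labelled with the conjuncts of $L$ that belong to $P$. For every other conjunct $\exists r.D$, the root has an $r$-child with subtree $\hat D$. A *variant* is either

- a one-node tree with label $Z_\rho$ for some $\rho\in\mathcal T$, or
- a tree obtained from some $\hat L_\rho$ by deleting pairwise disjoint proper subtrees and, for each deleted subtree, optionally adding one set $Z_\tau$, $\tau\in\mathcal T$, to the label of its parent.

Let $c$ be the largest size of a left-hand side in $\mathcal T$, taken to be at least $1$. Let $z$ be the number of distinct sets $Z_\rho$. Disjoint proper subtrees of $\hat L_\rho$ correspond to disjoint parts of $L_\rho$ of size greater than $b$, so at most $c/b$ subtrees are deleted. Hence the number $\kappa$ of variants satisfies
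$$\kappa\le N+N\,\bigl(c(z+1)+1\bigr)^{c/b}. \tag{2}$$

**Lemma 3** *If $\alpha$ is an atom with $\mathcal T\models C\sqsubseteq\alpha$ and $C\not\vdash\alpha$, then there are a variant $V\to\langle C\rangle$ and an atom $\beta\in P\cup\{\alpha\}$ with $\mathcal T\models V\sqsubseteq\beta$ and $C\not\vdash\beta$.*

*Proof.* Let $Y$ be the root label of $\langle C\rangle$, and let $C^*$ be the conjunction of $C$ and all $R_\tau$ with $Z_\tau\subseteq Y$. Suppose that some $\beta\in P\cup\{\alpha\}$ satisfies $C^*\vdash\beta$ and $C\not\vdash\beta$. Then $R_\tau\vdash\beta$ for one of these $\tau$, and $V=Z_\tau$ is as required.

So assume that there is no such $\beta$. Then $C^*\not\vdash\alpha$, and Lemma 1 gives $\rho\in\mathcal T$ with $C^*\vdash L_\rho$ and $C^*\not\vdash R_\rho$. The latter implies $Z_\rho\not\subseteq Y$.

We map $\hat L_\rho$ into $\langle C\rangle$ from the top down, deleting subtrees on the way. The root goes to the root. Its label is contained in $Y$ by our assumption. A non-root node with concept $D$ will be mapped only to a node $u$ with $\mathcal T\models C_u\sqsubseteq D$, so its label is contained in that of $u$. Suppose that $v$ is mapped to $u$, and consider a child of $v$, corresponding to a conjunct $\exists r.D$.

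- If $C_u\vdash\exists r.D$, map the child to an $r$-child $u'$ of $u$ with $\mathcal T\models C_{u'}\sqsubseteq D$.
- Otherwise there is $\tau$ with $Z_\tau\subseteq l(u)$ and $R_\tau\vdash\exists r.D$. This follows from $C^*\vdash L_\rho$ if $u$ is the root, and from Lemma 2 if it is not. Delete the subtree of the child and add $Z_\tau$ to the label of $v$.

The result is a variant $V\to\langle C\rangle$. Every deleted conjunct is entailed by its replacement, so $\mathcal T\models V\sqsubseteq L_\rho$. Choose any $\beta\in Z_\rho\setminus Y$. ∎

The hypothesis of the learner has two parts. The first is a set $\mathcal H_{\mathrm{rhs}}$ of CIs whose left-hand sides are types. It is maintained by a procedure Insert, which is described and analysed in the appendix.

**Lemma 4** *Start with $\mathcal H_{\mathrm{rhs}}=\emptyset$. Suppose that Insert is called only on CIs $Y\sqsubseteq\exists r.D$ with $Y=\mathsf{tp}(Y)$ that are entailed by $\mathcal T$ but not by $\mathcal H_{\mathrm{rhs}}$. Then at most $(N+b|P|)(|P|+1)$ calls occur, and each takes time polynomial in $N$, $|P|$ and $|D|$. After each call, $\mathcal H_{\mathrm{rhs}}$ is entailed by $\mathcal T$ and has size polynomial in $N$ and $|P|$.*

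For the second part, the learner keeps a growing collection of *stored* $P$-trees, each with an empty root label. A *feature* is an element of $P$ or a conjunct of a stored tree. Define
$$\mathsf{cl}(C)=\{\text{features }\alpha\mid\mathcal T\models C\sqsubseteq\alpha\},\qquad \mathsf{im}(C)=\{\text{features }\alpha\mid C\vdash\alpha\}.$$
A set $X$ of features is *closed* if $\mathsf{cl}(X)=X$. The learner also keeps a sequence $X_1,\dots,X_n$ of sets of features. Its hypothesis is
$$\mathcal H=\mathcal H_{\mathrm{rhs}}\cup\{X_i\sqsubseteq\mathsf{cl}(X_i)\mid 1\le i\le n\}.$$

A tree is stored when the current features turn out to be insufficient. A concept $C$ is *productive for $X$* if $\mathsf{tp}(X\sqcap C)\not\subseteq X$. If $C$ is productive for $X$ and $C'\vdash C$, then so is $C'$. A *gap* is a pair $(X,C)$ such that $X$ is closed, $\mathsf{im}(C)\subseteq X$, and $C$ is productive for $X$.

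A $P$-tree $S$ is *critical for $X$* if

1. its root label is empty, and $l(u)=\mathsf{tp}(S_u)$ for all other nodes $u$;
2. it is productive for $X$, but no tree obtained by deleting one or more subtrees is.

Given a gap $(X,C)$, compute $\mathsf{crit}(X,C)$ by erasing the root label of $\langle C\rangle$ and then deleting subtrees for as long as the tree stays productive for $X$. The erased label is contained in $X$, so erasing it preserves productivity. Deletions preserve $l(u)=\mathsf{tp}(S_u)$, because they weaken $S_u$ but keep its conjuncts $l(u)$. Hence the result $S$ is critical for $X$. Moreover $C\vdash S$, so $(X,S)$ is again a gap.

Algorithm 1 puts these parts together. All its tests concerning $\mathcal T$ are carried out by entailment queries.

```
Algorithm 1  The learning algorithm with parameter b

 1  start with H_rhs = ∅, no stored trees, and the empty sequence
 2  while the equivalence query H returns a counterexample C0 ⊑ D0 do
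 3      Q := all atoms occurring, at any depth, in D0 or in a feature
 4      among C0 and the fillers occurring in C0, choose C of least depth
            such that T ⊨ C ⊑ α and H ⊭ C ⊑ α for some α ∈ Q
 5      X := the least superset of im(C) such that, for all i,
            X_i ⊆ X implies cl(X_i) ⊆ X
 6      if tp(C) ⊆ X then Insert(tp(C) ⊑ α)
 7      else if X is closed then Store(X, C)
 8      else
 9          if there is i such that X_i ⊈ X and X ∩ X_i is not closed
                then replace the first such X_i by X ∩ X_i
                else append X to the sequence
10          if X_i ⊗ X_j is productive for cl(X_i ∩ X_j) for some j < i
                then Store(cl(X_i ∩ X_j), X_i ⊗ X_j) for one such pair

    procedure Store(X, C)
11      S := crit(X, C)
12      while there is a stored S' such that S' ⊬ S
                and S ⊗ S' is productive for X do
13          S := crit(X, S ⊗ S')
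14      store S and reset the sequence X_1, ..., X_n to the empty one
```

**Example 5** Let $b=2$ and $\mathcal T=\{A\sqsubseteq\exists r.\exists r.M,\ L\sqsubseteq G\}$, where $L=\exists s.B\sqcap\exists s.\exists r.\exists r.M$. One variant is $\exists s.B\sqcap\exists s.A$, in which $A$ replaces a restriction outside $P$. Suppose that the first counterexample is $L\sqsubseteq G$. Line 5 computes $X=\{\exists s.\top,\exists s.B,\exists s.\exists r.\top\}$, which is closed and does not contain $G$. So $(X,L)$ is a gap. The tree that is stored has three nodes and is equivalent to $\exists s.\exists r.\exists r.M$, which thereby becomes a feature.

We first check that the procedures are called as intended.

**Lemma 6** *The following hold throughout the run.*

*(i) $\mathcal T\models\mathcal H$, and every call of Insert meets the assumptions of Lemma 4.*

*(ii) No $X_i$ is closed, $\mathsf{im}(X_i)=X_i$ for all $i$, and $\mathsf{cl}(X_i\cap X_j)\subseteq X_i$ whenever $j<i$.*

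*(iii) Store and $\mathsf{crit}$ are called only on gaps.*

*Proof.* (i) While $\mathcal T\models\mathcal H$, every counterexample is entailed by $\mathcal T$, so the choice in Line 4 is possible. We claim that $C\vdash\beta$ implies $\mathcal H\models C\sqsubseteq\beta$ for all $\beta\in Q$. This is clear for concept names. If $\beta=\exists r.D$, then $C$ has a conjunct $\exists r.E$ with $\mathcal T\models E\sqsubseteq D$. The conjuncts of $D$ are in $Q$ and $E$ has smaller depth than $C$, so $\mathcal H\models E\sqsubseteq D$. This proves the claim.

It follows that $C\not\vdash\alpha$ and $\mathcal H\models C\sqsubseteq X$. By Lemma 2, $\mathcal T\models\mathsf{tp}(C)\sqsubseteq\alpha$. If $\mathsf{tp}(C)\subseteq X$, then $\mathcal H\not\models\mathsf{tp}(C)\sqsubseteq\alpha$. In particular $\alpha\notin\mathsf{tp}(C)$, so $\alpha\notin P$ and $\alpha$ is an existential restriction. Thus the call in Line 6 meets the assumptions, and $\mathcal T\models\mathcal H$ is preserved.

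(ii) The property $\mathsf{im}(Y)=Y$ holds for all sets of the form $\mathsf{im}(E)$ or $\mathsf{cl}(E)$, and is preserved by unions and intersections. So it holds for all $X_i$. Line 9 only introduces sets that are not closed.

Let $i$ be the position changed or created in Line 9. Every $j<i$ was passed over, so $X_j\subseteq X$ or $X\cap X_j$ is closed. In both cases $\mathsf{cl}(X\cap X_j)\subseteq X$. This is what we need if $X$ is appended. If $X_i$ is replaced, we combine it with the old inclusion $\mathsf{cl}(X_i\cap X_j)\subseteq X_i$ and get $\mathsf{cl}(X\cap X_i\cap X_j)\subseteq X\cap X_i$. Inclusions in which $i$ is the smaller index remain true when $X_i$ shrinks.

(iii) This is immediate in Line 7. In Line 10, (1) and (ii) give $\mathsf{im}(X_i\otimes X_j)\subseteq X_i\cap X_j$. In Line 13, (1) gives $\mathsf{im}(S\otimes S')\subseteq\mathsf{im}(S)\subseteq X$. ∎

The purpose of Line 10 is to keep the sequence short, however large the Horn theory on the features may be.

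**Lemma 7** *At the start of every iteration of the main loop, $n\le\kappa$.*

*Proof.* By Lemma 6(ii) and Lemma 3, for each $i$ there are a variant $V_i\to\langle X_i\rangle$ and a feature $\beta_i\notin X_i$ with $\mathcal T\models V_i\sqsubseteq\beta_i$. Suppose that $V_i=V_j$ with $j<i$. Put $J=X_i\otimes X_j$ and $Y=\mathsf{cl}(X_i\cap X_j)$.

By (1), $\mathcal T\models J\sqsubseteq\beta_i$. Since $\mathsf{im}(J)\subseteq X_i$, we have $J\not\vdash\beta_i$, and Lemma 2 gives $\mathcal T\models\mathsf{tp}(J)\sqsubseteq\beta_i$. The set $Y$ is closed, and $\beta_i\notin Y$ because $Y\subseteq X_i$. Therefore $\mathsf{tp}(J)\not\subseteq Y$. So $J$ is productive for $Y$, and Line 10 would have caused the sequence to be reset. Hence the $V_i$ are distinct. ∎

It remains to bound the number of stored trees. The *rank* of a $P$-tree is the pair consisting of its number of nodes and $-\sum_u|l(u)|$. Ranks are ordered lexicographically.

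**Lemma 8** *Let $S$ be critical for $X$.*

*(i) Let $S'$ be a $P$-tree with empty root label that is productive for $X$ and satisfies $S\vdash S'$. Then $S'$ has at least as many nodes as $S$. If also $S'\not\vdash S$, then $S'$ has higher rank than $S$.*

*(ii) If $(X,S)$ is a gap, then there is a tree $W$, obtained from a variant by erasing the root label, such that $W\to\langle S\rangle$ and $W$ is productive for $X$. Moreover, $S$ has at most $N$ nodes.*

*Proof.* (i) We define a partial map $h$ from $S'$ to $S$, from the top down, that preserves the root and labelled edges and satisfies $\mathcal T\models S_{h(v)}\sqsubseteq S'_v$. By Condition 1 this gives $l(v)\subseteq l(h(v))$.

Let $h(v)=u$, and let $v'$ be an $r$-child of $v$. If $u$ has an $r$-child $u'$ with $\mathcal T\models S_{u'}\sqsubseteq S'_{v'}$, set $h(v')=u'$. At the root there is always such a child, because $S\vdash S'$ and the root label of $S$ is empty. If there is none, leave $h$ undefined on the subtree of $v'$. In that case $\mathcal T\models l(u)\sqsubseteq\exists r.S'_{v'}$. Indeed, either an atom in $l(u)$ witnesses $S_u\vdash\exists r.S'_{v'}$, or Lemma 2 applies to $S_u$, whose type is $l(u)$.

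Let $S''$ be the restriction of $S$ to the image of $h$, with all labels kept. Induction from the bottom up gives $\mathcal T\models S''_{h(v)}\sqsubseteq S'_v$ for all $v$ in the domain of $h$. So $S''$ is productive for $X$, and Condition 2 gives $S''=S$. Thus $h$ is onto, which proves the first claim.

If the two trees have equally many nodes, then $h$ is an isomorphism of edge-labelled trees. If also $S'\not\vdash S$, one of the inclusions $l(v)\subseteq l(h(v))$ is strict. This proves the second claim.

(ii) Choose $p\in\mathsf{tp}(X\sqcap S)\setminus X$. Since $\mathsf{im}(X\sqcap S)=X$, Lemma 3 applies to $X\sqcap S$ and $p$. It gives a variant $V\to\langle X\sqcap S\rangle$ and $\beta\in P\setminus X$ with $\mathcal T\models V\sqsubseteq\beta$. The root label of $V$ is contained in $X$.

Each subtree of $V$ at a child of the root is mapped into a conjunct of $X$ or of $S$. Delete those that are mapped into conjuncts of $X$. The result is still a variant. Let $W$ be obtained from it by erasing the root label. Then $W\to\langle S\rangle$ and $X\sqcap W\vdash V$, so $W$ is productive for $X$. Finally, $S\vdash W$ and $W$ has at most $N$ nodes. By (i), $S$ has at most $N$ nodes too. ∎

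Consequently, the trees computed in Lines 11 and 13 have at most $\Lambda=N(N|P|+1)$ different ranks.

**Lemma 9** *Each call of Store executes Line 13 fewer than $\Lambda$ times, and there are at most $\kappa\Lambda$ calls.*

*Proof.* Suppose that Line 13 replaces $S$ by $S^*$, using the stored tree $S'$. Then $S\vdash S^*$ and $S'\vdash S^*$. Since $S'\not\vdash S$, we have $S^*\not\vdash S$. By Lemma 8(i) the rank increases, which proves the first claim.

When a tree $S$ is stored, assign to it a tree $W$ as in Lemma 8(ii). There are at most $\kappa$ possibilities for $W$. Suppose that $S'$ was stored before $S$, and that both are assigned the same $W$. Let $X'$ and $X$ be the sets used in the respective calls. We make three observations.

- $S'\vdash S$. By (1) we have $S\otimes S'\vdash W$, so this product is productive for $X$. The loop in Line 12 has nevertheless stopped.
- $S$ is productive for $X'$, because $S\vdash W$ and $W$ is productive for $X'$.
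- $S\not\vdash S'$. Otherwise the conjuncts of $S'$, which are features, belong to $\mathsf{im}(S)\subseteq X$. Then $X\vdash S'\vdash S$. As $X$ is closed, $S$ would not be productive for $X$.

Being productive or critical does not depend on the current set of features. So we may apply Lemma 8(i) to the tree $S'$, which is critical for $X'$, and conclude that $S$ has higher rank than $S'$. Each $W$ is therefore assigned at most $\Lambda$ times. ∎

We can now prove the upper bound.

**Theorem 10** *There is a deterministic algorithm that, given only $\Sigma$, learns every $\mathcal{EL}$ TBox from entailment and equivalence queries. On targets of size $N$ and width at most $k$ it runs in time*
$$N^{O(k+\sqrt N)}\cdot\mathrm{poly}(m).$$
*On terminologies whose left-hand sides have size at most $c$ it runs in time $(2c|\Sigma|)^{O(\sqrt c)}\cdot\mathrm{poly}(N,m)$. In particular, terminologies and acyclic TBoxes are learnable in time $N^{O(\sqrt N)}\cdot\mathrm{poly}(m)$.*

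*Proof.* First consider Algorithm 1 with $b$ as assumed above. By Lemmas 8 and 9 there are never more than $\varphi=|P|+\kappa\Lambda N$ features, each of size at most $N(1+b|P|)$.

Every iteration of the main loop calls Insert, calls Store, or executes Line 9. Lemmas 4 and 9 bound the numbers of calls. Line 9 appends a set or makes one strictly smaller. By Lemma 7, it is executed at most $(\kappa+1)(\varphi+1)$ times without an intervening reset. So the number of iterations is polynomial in $N$, $|P|$ and $\kappa$, and the run ends with a positive answer. Each iteration takes time polynomial in these quantities and $m$.

Let $k$ be the least width of $\mathcal T$, and take $b=\max\{k,\lceil\sqrt c\,\rceil\}$. The stated bounds follow from $|P|\le(4|\Sigma|)^b$ and (2). Here we use $c,z,|\Sigma|\le N$ in general, and $k=0$ and $z\le|\Sigma|$ for terminologies.

The learner does not know this value of $b$, so it interleaves copies of Algorithm 1. In stage $j$, each of the copies with parameters $1,\dots,j$ makes one step. The learner stops when any copy receives a positive answer to an equivalence query. Copies with an unsuitable parameter can only waste time. After $j\ge b$ stages, the total time is polynomial in $j$ and $m$, and copy $b$ has made $j-b+1$ steps. Hence the bounds hold at every moment of the interleaved run. ∎

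## Limits of Subexponential Time Learnability

We show that Theorem 10 is optimal for acyclic TBoxes, and that no subexponential bound holds for general ones. Both proofs use the hidden path of Konev et al. (2014) to simulate a concept name that the learner cannot mention.

Fix $q\ge2$ and $d\ge1$, role names $r_1,\dots,r_q$, and concept names $U_0,\dots,U_d,M$. The *finite mask* is the TBox
$$\mathcal T_0=\{U_i\sqsubseteq\exists r_1.U_{i+1}\sqcap\dots\sqcap\exists r_q.U_{i+1}\mid 0\le i<d\}.$$
The *looping mask* is obtained by identifying all the $U_i$. Below, $\mathcal T_0$ stands for either of them.

Let $\mathcal S$ be a TBox that uses none of these symbols, has no left-hand side $\top$, and contains a distinguished concept name $K$. For $\sigma=\sigma_1\cdots\sigma_d\in\{r_1,\dots,r_q\}^d$, put
$$K_\sigma=U_0\sqcap\exists\sigma_1.\cdots\exists\sigma_d.M .$$
Let $\mathcal T_\sigma$ consist of $\mathcal T_0$ and of $\mathcal S$ with $K$ replaced by $K_\sigma$. All $\mathcal T_\sigma$ have the same signature $\Sigma$, and $K\notin\Sigma$. The oracle will answer according to
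$$\mathcal B=\mathcal T_0\cup\mathcal S\cup\{K\sqsubseteq U_0\}.$$
A CI $\gamma$ *spells* $\sigma$ if the tree of one of its sides contains a downward path labelled $\sigma$. Such a path is determined by its last node, so $\gamma$ spells at most $|\gamma|$ words.

**Lemma 11** *If a $\Sigma$-CI $\gamma$ does not spell $\sigma$, then $\mathcal T_\sigma\models\gamma$ iff $\mathcal B\models\gamma$.*

*Proof.* A model of $\mathcal T_\sigma$ becomes a model of $\mathcal B$ when $K$ is interpreted as $K_\sigma$. So $\mathcal B\models\gamma$ implies $\mathcal T_\sigma\models\gamma$.

Now let $\gamma=C\sqsubseteq D$ and $\mathcal B\not\models\gamma$. Let $\mathcal I$ be the usual canonical tree model. It is obtained from the tree of $C$ by attaching, in a fair order, the right-hand side of each CI of $\mathcal B$ wherever its left-hand side holds. It is a model of $\mathcal B$, and its root satisfies $C$ but not $D$. Since $M$ does not occur in $\mathcal B$, it holds only at nodes of $C$. Obtain $\mathcal J$ by attaching to each $K$-node a new path labelled $\sigma$, whose last node satisfies $M$ and whose other new nodes satisfy no concept name.

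A path labelled $\sigma$ that ends in an $M$-node cannot end in a node of $C$, since it would then lie within $C$. So it is one of the new paths. Hence $K_\sigma$ holds in $\mathcal J$ at exactly the $K$-nodes. The old nodes therefore satisfy all CIs of $\mathcal T_\sigma$. The new nodes satisfy no left-hand side, so $\mathcal J\models\mathcal T_\sigma$.

Suppose that $D$ maps homomorphically to the root of $\mathcal J$. The image contains no last node of a new path, because $\gamma$ does not spell $\sigma$. Every $K$-node satisfies $U_0$ and so already has an outgoing path labelled $\sigma$ in $\mathcal I$. Redirecting the homomorphism to these paths shows that $D$ holds at the root of $\mathcal I$, a contradiction. Thus $\mathcal T_\sigma\not\models\gamma$. ∎

The oracle also needs counterexamples. They should be small, since large ones increase the time allowed to the learner.

Call a concept *plain* if it uses only $U_0$ and symbols of $\mathcal S$ other than $K$, and no node has two children along the same role name. For plain $F$, let $\mathcal I_F$ be the tree of $F$ with the full $q$-ary tree generated by $\mathcal T_0$ attached at each $U_0$-node. Call $F$ *stable* if $\mathcal I_F$ is a model of $\mathcal B$ under some interpretation of $K$.

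The nodes of $F$ and of $\mathcal I_F$ can be identified with words of role names. Let $F\wedge F'$ be the plain concept whose nodes and labels are those common to $F$ and $F'$. In these trees a homomorphism is determined by the image of the root. Hence a concept holds at the root of $\mathcal I_{F\wedge F'}$ iff it holds at the roots of both $\mathcal I_F$ and $\mathcal I_{F'}$.

A *fooling set* is a finite set $\mathcal F$ of plain concepts such that

1. each $F\in\mathcal F$ is a conjunction of existential restrictions with stable fillers;
2. for each $F\in\mathcal F$ there is a concept name $B\in\Sigma$ with $\mathcal B\models F\sqsubseteq B$;
3. $F\wedge F'$ is stable for all distinct $F,F'\in\mathcal F$.

Let $f\ge1$ bound the sizes of its members. Put $h=f+d$ for the finite mask and $h=\infty$ for the looping mask.

**Lemma 12** *If a $\Sigma$-TBox $\mathcal H$ has fewer than $|\mathcal F|$ CIs, then some $\Sigma$-CI of size at most $f+3+\min\{|\mathcal H|,h+1\}$ is entailed by exactly one of $\mathcal H$ and $\mathcal B$.*

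*Proof.* Suppose that $\mathcal H$ and $\mathcal B$ agree on all $\Sigma$-CIs within this size bound. Then $\mathcal H\models\mathcal T_0$, because each $U_i\sqsubseteq\exists r_j.U_{i+1}$ has size $4$.

We first show that $\mathcal I_F\models\mathcal H$ for every stable $F$ with $|F|\le f$. Assume that $L\sqsubseteq R\in\mathcal H$ is violated at a node $u$. Let $E$ be $F_u$ if $u$ is a node of $F$, and otherwise the name $U_i$ that holds at $u$. The subtree at $u$ is generated from $E$ by $\mathcal T_0$. So $\mathcal T_0\models E\sqsubseteq L$ and $\mathcal H\models E\sqsubseteq R$.

Since children are determined by role names, the failure of $R$ at $u$ is witnessed by a single path of $R$, ending in a missing edge or a missing concept name. This path is a concept $R'$ that is implied by $R$ and fails at $u$. The height of $\mathcal I_F$ is at most $h$, so $|R'|\le\min\{|\mathcal H|,h+1\}$. Now $\mathcal H$ entails $E\sqsubseteq R'$, whereas $\mathcal B$ does not, because $F$ is stable. This contradicts our supposition.

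Next let $F\in\mathcal F$, with $B$ as in Condition 2. Then $\mathcal H\models F\sqsubseteq B$, but the root of $\mathcal I_F$ satisfies no concept name. So some CI of $\mathcal H$ is violated in $\mathcal I_F$. The fillers of $F$ are stable, so the violation is at the root.

By the pigeonhole principle, one CI is violated at the roots of both $\mathcal I_F$ and $\mathcal I_{F'}$ for some $F\ne F'$. It is then violated in $\mathcal I_{F\wedge F'}$, although $F\wedge F'$ is stable. This is a contradiction. ∎

**Lemma 13** *For every learner there are a target $\mathcal T_\sigma$ and correct answers under which the learner does not succeed before the total size of its queries reaches $\min\{|\mathcal F|,\ q^d/(f+4)\}$. With the finite mask, all counterexamples given until then have size at most $2f+d+4$.*

*Proof.* Consider the queries for as long as their total size, including the current query, is below the bound. The oracle answers entailment queries according to $\mathcal B$, and equivalence queries with a CI from Lemma 12. Such a CI has size at most $(f+4)\max\{1,|\mathcal H|\}$.

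The entailment queries and counterexamples together thus have size less than $q^d$, and some word $\sigma$ is spelled by none of them. By Lemma 11, all answers are correct for $\mathcal T_\sigma$. No equivalence query was answered positively. ∎

**Theorem 14** *For every learner and every $n\ge2$, there is an acyclic $\mathcal{EL}$ TBox of size $O(n^2)$ on which the oracle can force queries of total size at least $n^n/(3n+4)$, using counterexamples of size at most $7n+4$. Hence acyclic TBoxes are not learnable in time $N^{o(\sqrt N)}\cdot\mathrm{poly}(m)$.*

*Proof.* Use the finite mask with $q=d=n$, and let
$$\mathcal S=\{A_j\sqsubseteq K\mid1\le j\le n\}\cup\{G\equiv\exists s_1.K\sqcap\dots\sqcap\exists s_n.K\}.$$
Each $\mathcal T_\sigma$ is acyclic and has size $O(n^2)$. For every map $\pi\colon\{1,\dots,n\}\to\{1,\dots,n\}$, let
$$F_\pi=\exists s_1.(U_0\sqcap A_{\pi(1)})\sqcap\dots\sqcap\exists s_n.(U_0\sqcap A_{\pi(n)}).$$
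These $n^n$ concepts have size $3n$, and $\mathcal B\models F_\pi\sqsubseteq G$.

To verify stability, interpret $K$ as the set of nodes that satisfy some $A_j$. This works for the fillers. It also works for $F_\pi\wedge F_{\pi'}$ with $\pi\ne\pi'$, because some child of the root then satisfies no $A_j$. So the $F_\pi$ form a fooling set, and Lemma 13 applies. ∎

In this construction the hidden path is written out about $n$ times, which accounts for the square root. A general TBox can use the path recursively, and then a constant number of copies suffices.

**Theorem 15** *The following hold for every learner.*

*(i) For all $q\ge2$ and $d\ge1$, there is an $\mathcal{EL}$ TBox of size $O(dq)$ and width at most $d+1$ on which the oracle can force queries of total size $\Omega(q^d/(d\log q))$, using counterexamples of size $O(d\log q)$. In particular, $\mathcal{EL}$ TBoxes are not learnable in time $2^{o(N)}\cdot\mathrm{poly}(m)$.*

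*(ii) For all $n\ge2$, there is an $\mathcal{EL}$ TBox of size $O(n)$ on which the oracle can force queries of total size $\Omega(n^{n-1}/\log n)$.*

*Proof.* Let
$$\mathcal S=\{A\sqsubseteq K,\quad\exists s_0.K\sqsubseteq K,\quad\exists s_1.K\sqsubseteq K\}$$
and $\ell=\lceil d\log_2q\rceil$. For $w\in\{s_0,s_1\}^\ell$, put
$$F_w=\exists w_1.\bigl(U_0\sqcap\exists w_2.(U_0\sqcap\cdots\sqcap\exists w_\ell.(U_0\sqcap A)\cdots)\bigr).$$
There are at least $q^d$ such concepts, each of size $2\ell+1$, and $\mathcal B\models F_w\sqsubseteq U_0$. The filler of $F_w$ is stable, with $K$ holding at all of its nodes. For $w\ne w'$, the concept $F_w\wedge F_{w'}$ does not contain $A$ and is stable with $K$ empty. So the $F_w$ form a fooling set.

With the finite mask, $\mathcal T_\sigma$ has size $O(dq)$ and width at most $d+1$, and Lemma 13 gives (i). Its last sentence is the case $q=2$. With the looping mask, $\mathcal T_\sigma$ has size $O(d+q)$, and Lemma 13 with $q=d=n$ gives (ii). ∎

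For $\sqrt N\le k\le N^{1-\varepsilon}$, take $d=k-1$ and $q=\Theta(N/k)$ in (i). This gives a lower bound of $N^{\Omega(k)}$ for targets of size at most $N$ and width at most $k$. For smaller $k$, Theorem 14 applies. The bound $N^{O(k+\sqrt N)}$ of Theorem 10 is thus optimal for all $k\le N^{1-\varepsilon}$.

Part (ii) is matched by the learner that submits all $\Sigma$-TBoxes in order of size, whose queries have total size $N^{O(N)}$.

## Future Work

One gap remains for general TBoxes. The counterexamples in Theorem 15(ii) may be as large as the hypotheses. So the least $g$ for which general TBoxes are learnable in time $g(N)\cdot\mathrm{poly}(m)$ is only known to lie between $2^{\Omega(N)}$ and $2^{O(N\log N)}$.

Algorithm 1 returns a general TBox that may be much larger than the target. We do not know whether an equivalent terminology of polynomial size can be found within the same time bound. It is also open whether the bound extends to terminologies with role inclusions or inverse roles.

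## Proofs for: Learning $\mathcal{EL}$ Terminologies in Subexponential Time

We describe Insert and prove Lemma 4. The operations are adapted from the DL-Lite algorithms of Konev et al. (2014; 2018).

An *entry* is a triple $(Y,r,t)$ such that $Y=\mathsf{tp}(Y)$, $t$ is a $P$-tree, and $\mathcal T\models Y\sqsubseteq\exists r.t$. It stands for this CI, and $\mathcal H_{\mathrm{rhs}}$ is kept as a list of entries. Note that the condition $Y=\mathsf{tp}(Y)$ holds for every type and is preserved by intersections.

Insert adds its argument to the list, viewing $D$ as a $P$-tree labelled with concept names. It then applies the following operations exhaustively. An operation is *applicable* only if all resulting triples are entries, which is tested by entailment queries.

- **(O1)** Add a new element of $P$ to the label of a node.
- **(O2)** Identify two $s$-children of the same node, uniting their labels and keeping all their children.
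- **(O3)** Replace two entries $(Y,r,t)$ and $(Y',r,t')$ by $(Y\cap Y',r,t'')$, where $t''$ is obtained by identifying the roots of $t$ and $t'$.
- **(O4)** For an $s$-child $v$ of a node $u$ in a tree $t$, remove $t_v$ from $t$ and add $(l(u),s,t_v)$ to the list.

After each operation, the new list entails the previous one. None of the operations increases the number of nodes or edges, and each of (O2)–(O4) decreases their sum. Operation (O1) can be applied at most $|P|$ times per node in succession. So the process ends after polynomially many steps in an *irreducible* list, one to which no operation is applicable.

**Claim 1.** *The trees of an irreducible list have at most $\mu=N+b|P|$ nodes in total.*

A *source* is a pair $(Z_\rho,\exists r.E)$ with $\exists r.E$ a conjunct of $R_\rho$, or a pair $(\{p\},p)$ with $p=\exists r.E\in P$. The trees of the fillers $E$ of all sources have at most $\mu$ nodes in total. A source $(Z,\exists r.E)$ *covers* $(Y,r,t)$ if $Z\subseteq Y$ and $\mathcal T\models E\sqsubseteq t$.

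Every covered triple with $Y=\mathsf{tp}(Y)$ is an entry. Conversely, every entry is covered: by a source of the second kind if $Y\vdash\exists r.t$, and by Lemma 2 otherwise. No source covers two entries of an irreducible list, since (O3) would be applicable to them. It therefore suffices to show that $t$ has at most as many nodes as $E$ whenever $(Z,\exists r.E)$ covers an entry $(Y,r,t)$ of the list.

We construct a map $g$ from $t$ to the tree of $E$, from the top down, that preserves the root and labelled edges and satisfies $\mathcal T\models E_{g(u)}\sqsubseteq t_u$. Suppose that $g$ is defined on $u$ and its ancestors. Induction along the path from $u$ to the root shows:

$(*)$ If $t_u$ is replaced by a tree $t'$ with $\mathcal T\models E_{g(u)}\sqsubseteq t'$, the triple is still covered, and so is still an entry.

As (O1) is not applicable, $(*)$ implies $l(u)=\mathsf{tp}(E_{g(u)})$. Let $v$ be an $s$-child of $u$. If $E_{g(u)}\not\vdash\exists s.t_v$, then Lemma 2 gives $\mathcal T\models l(u)\sqsubseteq\exists s.t_v$, and (O4) is applicable. So $g(u)$ has an $s$-child $w$ with $\mathcal T\models E_w\sqsubseteq t_v$, and we set $g(v)=w$.

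If two children of $u$ had the same image, then (O2) would be applicable by $(*)$. Hence $g$ is injective, which proves Claim 1.

**Claim 2.** *The nodes of the list before a call of Insert can be mapped injectively to those of the list after the call, preserving roots and labelled edges and leaving node labels unchanged. Each old entry $(Y,r,t)$ is mapped into an entry $(Y',r,t')$ with $Y'\subseteq Y$.*

We follow the old nodes through the operations and show that these properties hold after each one. They hold when the argument of Insert has just been added. Recall that the old list is irreducible.

Operations (O1)–(O3) preserve roots and edges, and they can only enlarge labels and shrink left-hand sides. So the CI of the resulting entry implies the CI of any old entry mapped into it, even after making in the old entry the same changes to old nodes. Consequently:

- If the label of an old node grew, (O1) would have been applicable to the old list.
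- If two old nodes were identified, they would be siblings or two roots in the old list, and (O2) or (O3) would have been applicable to it.

Finally, suppose that (O4) detaches a subtree containing an old node. Then its root $v$ and the parent $u$ of $v$ are both old. The label of $u$ is unchanged, and the current subtree at $v$ implies the old one. So (O4) would have been applicable to the old list. This proves Claim 2.

The argument of each call is entailed by the new list and not by the old one. By Claim 2, the call therefore increases the total number of nodes or strictly shrinks the left-hand side of an existing entry, and neither change is ever undone. By Claim 1, the first happens at most $\mu$ times and the second at most $\mu|P|$ times. Claim 1 also bounds the size of $\mathcal H_{\mathrm{rhs}}$ between calls, and hence the time per call. This proves Lemma 4. ∎
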